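\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\begin{document}

\title{One short proof for push, pull and hybrid pricing in the Internet of Things}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh and Sarkar determined the equilibrium prices of an IoT service provider, a wireless service provider and a cloud service provider under linear demand and advertisement revenue. They considered three billing arrangements, called push, pull and hybrid, and solved each by a separate case analysis.

We derive all three characterizations from one short argument. It applies the optimality condition of a single seller twice, and it does not separate the low and high advertisement revenue regimes. It also allows any number of providers. We characterize the pure-strategy equilibria that are non-trivial, meaning that the service is sold on the equilibrium path and in every sub-game that has an equilibrium with sales. This restriction is implicit in the original proofs, and we show that uniqueness fails without it. The known payoffs and rankings of the three models follow from the characterization.
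\end{abstract}

\section{Introduction}
\subsection{Motivation}
A service in the Internet of Things (IoT) needs an application, connectivity and computing, and these are often sold by different firms. Ghosh and Sarkar \cite{gs} asked how prices and profits depend on who bills whom. Their main result is a characterization of the equilibrium prices under three billing arrangements \cite[Theorems 1--5]{gs}. We give a simpler proof of this characterization.

\subsection{Providers and modes of interaction}
The firms are an IoT service provider (IoTSP), a wireless service provider (WSP) and a cloud service provider (CSP). The IoTSP always bills the end-users, and it also earns advertisement revenue from each of them. In the {\em push} model the WSP and the CSP both bill the IoTSP. In the {\em pull} model they both bill the end-users. In the {\em hybrid} model the CSP bills the IoTSP and the WSP bills the end-users.

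\subsection{Technical Challenges and Objectives}
The difficulty comes from the constraint that prices are non-negative. When the advertisement revenue is high, the IoTSP's price drops to $0$. The demand seen by the providers who bill the IoTSP has a kink at that point, and the equilibria lie on the kink. In the push model they form a continuum.

The proofs in \cite{gs} proceed model by model. They divide the prices into regions, solve the first order conditions where these apply, and test whether the solution lies in its region. At the kink they examine upward and downward deviations separately. Our objective is one argument that covers all the models and both regimes.

\subsection{Our Contributions}
\subsubsection{Problem Formulation}
We treat the three models as one game with linear demand, in which $k$ leaders bill the IoTSP and then $n$ followers, including the IoTSP, bill the end-users (Section~\ref{sec:common}). We describe each provider by its {\em margin}, that is, its profit per end-user. At a best response with positive demand, the margin is at least a fixed multiple of the demand, with equality unless the margin is at its lower limit. We use this rule once for the followers and once for the leaders. Each use gives one equation for the demand.

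\subsubsection{Results}
We consider pure strategies. The first three results below concern non-trivial equilibria, in which the demand is positive on the path and in every sub-game that has an equilibrium with positive demand (Definition~\ref{def:nontrivial}).
\begin{itemize}
\item We find all equilibrium outcomes for all $k\ge0$ and $n\ge1$ (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{proof:common}.
\item Substituting $(k,n)=(2,1)$, $(0,3)$ and $(1,2)$ gives Theorems 1--5 of \cite{gs} for every level of advertisement revenue, including the continuum in the push model (Theorems~\ref{thm:push}--\ref{thm:hybrid}).
\item We recover the payoffs and the rankings in Corollaries 1--10 of \cite{gs} (Corollaries~\ref{cor:push}--\ref{cor:compare}).
\item Each model also has equilibria in which nothing is sold, so the uniqueness claims of \cite{gs} are false if read without any restriction (Proposition~\ref{prop:trivial}). The proofs in \cite{gs} leave these equilibria out by dropping the truncation of the demand at $0$. Definition~\ref{def:nontrivial} makes that exclusion explicit.
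\end{itemize}

\subsection{Related Literature}
The models and their equilibrium formulas are due to \cite{gs}. We know of no other proof of them that covers the regime in which the IoTSP's price is $0$.

When that price is positive, the equilibria are of a classical kind. Pricing of perfect complements goes back to Cournot \cite{cournot}, and Sonnenschein \cite{sonnenschein} observed that it is dual to competition in quantities. Quantity competition with several leaders and followers was analyzed by Sherali \cite{sherali} and, for linear demand, by Daughety \cite{daughety}. The factor $(k+1)(n+1)$ in Theorem~\ref{thm:main} is familiar from that setting.

Our method also has precedents. Expressing each player's action through an aggregate is due to Selten \cite{selten}. Hinnosaar \cite{contests,network} developed this idea for sequential games. In \cite{network}, the closest work in method, he uses net prices and combines all the optimality conditions into one equation. That result assumes smooth demand and gives a unique interior equilibrium, so it does not cover the kink. We follow the same plan, with the standard complementary slackness condition in place of the first order condition. What we add is the observation that these conditions still combine into one equation, because all the leaders reach their lower limits together.

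Kinks in demand are a known source of multiple equilibria; see Hobbs and Pang \cite{hobbs}. Equilibria without sales are also well known for complements, and we adapt the term ``non-trivial'' from Babaioff, Blumrosen and Nisan \cite{bbn}.

{\em All proofs are in the Appendix. They use no result from the works cited above.}

\section{Players, Decision Variables and Parameters}\label{sec:parameters}
In \cite{gs}, the IoTSP selects a price $p_I\ge0$ per end-user, the WSP a price $p_w\ge0$ per unit of traffic, and the CSP a price $p_c\ge0$ per unit of computing. An end-user needs $\alpha+a_1>0$ units of traffic and $\beta+a_2>0$ units of computing, and brings the IoTSP an advertisement revenue $ba_1\ge0$. These quantities are fixed before the prices are selected. If an end-user pays $P$ in total, the demand is $D=(D_{max}-dP)^+$, where $D_{max},d>0$ and $t^+=\max\{t,0\}$.

We express all prices per end-user and divide the demand by $d$:
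\begin{gather*}
p=p_I,\qquad w=p_w(\alpha+a_1),\qquad c=p_c(\beta+a_2),\\
m=D_{max}/d,\qquad r=ba_1,\qquad s=m+r,\qquad q=D/d=(m-P)^+.
\end{gather*}
We divide the payoffs by $d$ as well. They become $U_I=uq$, $U_w=wq$ and $U_c=cq$, where the IoTSP's margin $u$ is $p+r$ minus the charges billed to it.

\section{Common Model}\label{sec:common}
\subsection{System Model}
Fix integers $k\ge0$ and $n\ge1$. In the first stage, $k$ {\em leaders} simultaneously quote charges $x_1,\dots,x_k\ge0$ to the IoTSP. Let $z=\sum_i x_i$, so that $z=0$ if $k=0$. In the second stage, $n$ {\em followers} observe these charges and simultaneously quote prices to the end-users. The IoTSP quotes $p\ge0$, and the other followers quote $y_1,\dots,y_{n-1}\ge0$. The demand and the IoTSP's margin are
\begin{equation}\label{eq:model}
q=\Big(m-p-\sum_j y_j\Big)^+,\qquad u=p+r-z.
\end{equation}
Leader $i$ earns $x_iq$, follower $j$ earns $y_jq$, and the IoTSP earns $uq$.

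We write NE for Nash equilibrium and SPNE for sub-game perfect Nash equilibrium, both in pure strategies. The {\em outcome} of an SPNE is the vector of prices quoted on its path.

\begin{defn}\label{def:nontrivial}
An SPNE is {\em non-trivial} if its outcome has positive demand, and it prescribes an NE with positive demand in every second-stage sub-game that has one. Otherwise it is {\em trivial}.
\end{defn}
The definition places no restriction on deviations. Its second requirement is automatic in the push and pull models (Appendix~\ref{proof:trivial}).

\subsection{Results}
In summary:
\begin{itemize}
\item One rule describes the best responses of all the providers (Lemma~\ref{lm:rule}).
\item For the followers, the rule determines the demand as a function of $z$ (Lemma~\ref{lm:followers}).
\item For the leaders, it determines the equilibrium demand and the possible divisions of $z$ (Theorem~\ref{thm:main}).
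\end{itemize}

\begin{Lemma}[Margin rule]\label{lm:rule}
Let $h>0$ and $A,L\in\mathbb{R}$. Suppose that a provider selects a margin $t\ge L$ and earns $t(A-t)^+/h$. A margin $t$ with demand $q=(A-t)/h>0$ is optimal if and only if
\begin{equation}\label{eq:rule}
\min\{t-L,\ t-hq\}=0.
\end{equation}
\end{Lemma}

\begin{Lemma}[Second stage]\label{lm:followers}
For $z\ge0$ let
\[
Q(z)=\min\left\{\frac mn,\ \frac{(s-z)^+}{n+1}\right\}.
\]
The prices $p=m-nQ(z)$ and $y_j=Q(z)$ for all $j$ form an NE of the second stage, with demand $Q(z)$. No other NE of the second stage has positive demand.
\end{Lemma}

\begin{Theorem}\label{thm:main}
Non-trivial SPNEs exist, and each of them has demand
\begin{equation}\label{eq:qstar}
q^*=\min\left\{\frac mn,\ \frac{s}{(k+1)(n+1)}\right\}.
\end{equation}
Their outcomes are exactly the price vectors with $p=m-nq^*$, with $y_j=q^*$ for all $j$ and, if $k\ge1$, with
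\begin{equation}\label{eq:leaders}
x_i\ge(n+1)q^*\ \text{ for all } i,\qquad \sum_i x_i=s-(n+1)q^*.
\end{equation}
\end{Theorem}

\section{Push Model}\label{sec:push}
\subsection{System Model}
The WSP and the CSP lead, and the IoTSP follows. Thus $(k,n)=(2,1)$ and $(x_1,x_2)=(w,c)$.

\subsection{Results}
\subsubsection{Equilibrium prices}
\begin{Theorem}[{cf.\ \cite[Theorems 1 and 2]{gs}}]\label{thm:push}
The outcomes of the non-trivial SPNEs are exactly those with $p=(5m-r)^+/6$ and
\begin{itemize}
\item $w=c=(m+r)/3$, if $r<5m$;
\item $w,c\in[2m,\,r-3m]$ and $w+c=r-m$, if $r\ge5m$.
\end{itemize}
\end{Theorem}

\subsubsection{Payoffs and demand}
\begin{corollary}\label{cor:push}
At these outcomes the demand is $q=q_{push}=\min\{m,s/6\}$. The payoffs satisfy $U_I=q^2$ and $U_w+U_c=q(s-2q)$. Each of $U_w$ and $U_c$ ranges over $[2q^2,\,q(s-4q)]$, which is a single point when $r\le5m$.
\end{corollary}

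\section{Pull Model}\label{sec:pull}
\subsection{System Model}
All three providers move together, so an SPNE is just an NE. Thus $(k,n)=(0,3)$ and $(y_1,y_2)=(w,c)$.

\subsection{Results}
\subsubsection{Equilibrium prices}
\begin{Theorem}[{cf.\ \cite[Theorem 3]{gs}}]\label{thm:pull}
There is exactly one NE with positive demand. It is
\begin{itemize}
\item $p=(m-3r)/4$ and $w=c=(m+r)/4$, if $r\le m/3$;
\item $p=0$ and $w=c=m/3$, if $r>m/3$.
\end{itemize}
\end{Theorem}

\subsubsection{Payoffs and demand}
\begin{corollary}\label{cor:pull}
At this NE the demand is $q=q_{pull}=\min\{m/3,s/4\}$. The payoffs are $U_I=q(s-3q)$ and $U_w=U_c=q^2$.
\end{corollary}

\section{Hybrid Model}\label{sec:hybrid}
\subsection{System Model}
The CSP leads, and the IoTSP and the WSP follow. Thus $(k,n)=(1,2)$, $x_1=c$ and $y_1=w$.

\subsection{Results}
\subsubsection{Equilibrium prices}
\begin{Theorem}[{cf.\ \cite[Theorems 4 and 5]{gs}}]\label{thm:hybrid}
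There is exactly one non-trivial SPNE outcome. It is
\begin{itemize}
\item $c=(m+r)/2$, $w=(m+r)/6$ and $p=(2m-r)/3$, if $r<2m$;
\item $c=r-m/2$, $w=m/2$ and $p=0$, if $r\ge2m$.
\end{itemize}
\end{Theorem}

\subsubsection{Payoffs and demand}
\begin{corollary}\label{cor:hybrid}
At this outcome the demand is $q=q_{hybrid}=\min\{m/2,s/6\}$. The payoffs are $U_I=U_w=q^2$ and $U_c=q(s-3q)$.
\end{corollary}

\section{Trivial Equilibria}\label{sec:trivial}
The next result describes what Definition~\ref{def:nontrivial} excludes. It shows that the restriction cannot be dropped from any of Theorems~\ref{thm:push}--\ref{thm:hybrid}.

\begin{proposition}\label{prop:trivial}
For all $m>0$ and $r\ge0$, the following hold.
\begin{enumerate}
\item In the push model, the outcomes of the trivial SPNEs are exactly those with $w,c\ge s$ and $p\ge m$.
\item In the pull model, the trivial NEs are exactly the price vectors with $\min\{p+w,\,p+c,\,w+c\}\ge m$.
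\item In the hybrid model, every $c\ge0$, together with any NE of the sub-game that follows it, is the outcome of some SPNE.
\end{enumerate}
\end{proposition}

\section{Comparison among Different Models}\label{sec:compare}
The product $(k+1)(n+1)$ equals $6$ in both the push and the hybrid model. By (\ref{eq:qstar}), this is why their demands agree until the IoTSP's price reaches $0$ in the hybrid model. The full rankings are as follows.

\begin{corollary}[{cf.\ \cite[Corollaries 7--10]{gs}}]\label{cor:compare}
At non-trivial equilibria, the following hold.
\begin{enumerate}
\item Demand: $q_{push}\ge q_{hybrid}$, with equality if and only if $r\le2m$. Both $q_{push}-q_{pull}$ and $q_{hybrid}-q_{pull}$ have the sign of $r-m$.
\item IoTSP: $U_{I,pull}>U_{I,push}\ge U_{I,hybrid}$, with equality if and only if $r\le2m$.
\item WSP: $U_{w,push}>U_{w,hybrid}$. The difference $U_{w,push}-U_{w,pull}$ has the sign of $r-(\sqrt2-1)m$, and $U_{w,hybrid}-U_{w,pull}$ has the sign of $r-m$.
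\item CSP: $U_{c,push}-U_{c,pull}$ has the sign of $r-(\sqrt2-1)m$. The payoff $U_{c,hybrid}$ exceeds both $U_{c,pull}$ and the smallest value of $U_{c,push}$. The largest value of $U_{c,push}-U_{c,hybrid}$ has the sign of $r-11m/2$.
\end{enumerate}
\end{corollary}

\section{Future Work}
We used linear demand to make the factor $h$ in the margin rule a constant. It would be useful to know for which non-linear demand functions the same two steps remain valid when prices must be non-negative. Competition among providers of the same kind is also outside our argument.

\appendix
Appendix~\ref{proof:common} proves the general characterization, and Appendix~\ref{proof:models} specializes it to the three models. Appendices~\ref{proof:trivial} and \ref{proof:compare} treat the trivial equilibria and the rankings; the characterization does not depend on them.

\subsection{Proofs of Results in Section~\ref{sec:common}}\label{proof:common}
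We prove the margin rule, apply it to the followers with $h=1$, and then apply it to the leaders with $h=n+1$.

\medskip
\textit{Proof of Lemma~\ref{lm:rule}:}
The concave function $f(t)=t(A-t)$ has $f'(t)=hq-t$. So (\ref{eq:rule}) says that $f'(t)\le0$, with equality unless $t=L$. This holds exactly when $t$ is a local, and hence global, maximizer of $f$ on $[L,\infty)$. The condition is necessary because the payoff equals $f/h$ near $t$. It is sufficient because it gives $f(t)\ge(hq)^2>0$, while the payoff at any other margin is either $f/h$ or $0$.\qed

\medskip
\textit{Proof of Lemma~\ref{lm:followers}:}
By (\ref{eq:model}), Lemma~\ref{lm:rule} applies to each follower with $h=1$. The lower limit is $L=0$ for the margin $y_j$. It is $L=r-z$ for the margin $u$, so that $u-L=p$. Hence prices with demand $q>0$ form an NE if and only if
\[
y_j=q\ \text{ for all } j,\qquad \min\{p,\ u-q\}=0.
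\]
With $y_j=q$, (\ref{eq:model}) reads $p=m-nq$ and $u=s-z-nq$. The last condition becomes
\[
\min\{m-nq,\ s-z-(n+1)q\}=0.
\]
If $z<s$, its only solution is $q=Q(z)>0$, which proves the claim. If $z\ge s$, it has no positive solution, and the stated prices are $p=m$ and $y_j=0$. These form an NE: only the IoTSP can create demand, and it must then quote $p<m$, which gives $u<s-z\le0$.\qed

\medskip
\textit{Proof of Theorem~\ref{thm:main}:}
If $k=0$, this is Lemma~\ref{lm:followers} with $z=0$. Let $k\ge1$ and $h=n+1$. By Lemma~\ref{lm:followers}, a non-trivial SPNE has demand $Q(z)$ after every choice of charges. So the outcomes we seek are the NEs with $Q(z)>0$ of the game in which leader $i$ earns $x_iQ(z)$, followed by the prices in Lemma~\ref{lm:followers}. We write down the leaders' conditions (Step 1) and add them (Step 2).

{\em Step 1}: Let $z_0=s-hm/n$. Then $Q(z)=m/n$ for $z\le z_0$, and $Q(z)=(s-z)^+/h$ for $z\ge z_0$. A charge that leaves $z<z_0$ is strictly worse than the higher charge that makes $z=z_0$, since both give the same positive demand. So Lemma~\ref{lm:rule} applies to leader $i$ with $A=s-z_{-i}$ and $L=(z_0-z_{-i})^+$, where $z_{-i}=z-x_i$. It shows that a charge $x_i$ with demand $q>0$ is a best response if and only if
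\[
z=s-hq,\qquad \min\{x_i,\ z-z_0,\ x_i-hq\}=0.
\]
The first entry of the minimum exceeds the third, and the second equals $(h/n)(m-nq)$. Hence charges with demand $q>0$ form an NE if and only if
\begin{equation}\label{eq:step1}
z=s-hq,\qquad \min\{m-nq,\ x_i-hq\}=0\ \text{ for all } i.
\end{equation}

{\em Step 2}: When $z=s-hq$, the numbers $x_i-hq$ have sum $s-(k+1)hq$. Non-negative numbers all vanish exactly when their sum does. So (\ref{eq:step1}) is equivalent to
\[
z=s-hq,\qquad x_i\ge hq\ \text{ for all } i,\qquad \min\{m-nq,\ s-(k+1)hq\}=0.
\]
The last equation says that $q=q^*$, and the other conditions are then (\ref{eq:leaders}). Finally, any charges satisfying (\ref{eq:leaders}) do have demand $Q(s-hq^*)=q^*>0$, and such charges exist because $s-hq^*\ge khq^*$.\qed

\subsection{Proofs of Results in Sections~\ref{sec:push}--\ref{sec:hybrid}}\label{proof:models}
We substitute the three pairs $(k,n)$ into Theorem~\ref{thm:main} and compute $u=p+r-z$:
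\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
 & q & p & w \text{ and } c & u\\ \hline
\text{push} & \min\{m,\,s/6\} & m-q & w,c\ge2q,\ \ w+c=s-2q & q\\
\text{pull} & \min\{m/3,\,s/4\} & m-3q & w=c=q & s-3q\\
\text{hybrid} & \min\{m/2,\,s/6\} & m-2q & w=q,\ \ c=s-3q & q
\end{array}
\]
The minimum equals its first entry exactly when $r\ge5m$, $r\ge m/3$ and $r\ge2m$, respectively. In the push model, $q=s/6$ gives $w+c=4q$, which forces $w=c=s/3$. On the other hand, $q=m$ gives $w,c\ge2m$ and $w+c=r-m$, and hence $w,c\le r-3m$. Theorems~\ref{thm:push}--\ref{thm:hybrid} can now be read from the table. Multiplying the margins by $q$ gives Corollaries~\ref{cor:push}--\ref{cor:hybrid}.\qed

\subsection{Proof of the Result in Section~\ref{sec:trivial}}\label{proof:trivial}
1) If $w+c<s$, the IoTSP earns a positive payoff at a price slightly below $m$, so its best response has positive demand. If $w+c\ge s$, its best responses are exactly the prices $p\ge m$. Thus an SPNE is trivial exactly when $w+c\ge s$ on its path. Both leaders then earn $0$, and a leader can earn more exactly when the other's charge is below $s$.

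2) The only sub-game is the whole game, so an NE is trivial exactly when its demand is $0$. At zero demand all payoffs are $0$. A provider can earn more exactly when the other two prices sum to less than $m$, in which case a small positive price suffices.

3) After any charge, $p=w=m$ is an NE of the second stage, because neither follower can create demand alone. Prescribe the given NE after the given $c$, and $p=w=m$ after every other charge. The CSP earns at least $0$ on the path and $0$ after any deviation.\qed

\subsection{Proof of the Result in Section~\ref{sec:compare}}\label{proof:compare}
We use Corollaries~\ref{cor:push}--\ref{cor:hybrid} to treat the demand and the WSP (Step 1), the IoTSP (Step 2) and the CSP (Step 3).

{\em Step 1}: We have $q_{push}\ge q_{hybrid}$, with equality exactly when $s\le3m$. This gives the comparisons between push and hybrid in parts 1--3. Now let $\lambda\in\{1,\sqrt2\}$ and $M\in\{m/2,m\}$. Since $\lambda M>m/3$ and $\lambda s/6<s/4$, the difference
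\[
\lambda\min\{M,s/6\}-\min\{m/3,s/4\}
\]
has the sign of $\lambda s-2m$. Taking $\lambda=1$ completes part 1 and compares $U_{w,hybrid}$ with $U_{w,pull}$. Taking $\lambda=\sqrt2$ compares $2q_{push}^2$ with $q_{pull}^2$. This gives the comparisons between push and pull in parts 3 and 4, because push payoffs above $2q_{push}^2$ occur only for $r>5m$, where the sign is already positive.

{\em Step 2}: If $s<2m$, then $U_{I,pull}\ge q_{pull}^2>q_{push}^2$. If $s\ge2m$, then $U_{I,pull}=m(s-m)/3\ge ms/6\ge q_{push}^2$. Equality needs $s=2m$ in the first inequality and $s=6m$ in the second, so at least one is strict.

{\em Step 3}: Since $q_{hybrid}\ge\frac23q_{pull}$, we have $U_{c,hybrid}\ge3q_{hybrid}^2>q_{pull}^2$. For $s\le3m$, we have $U_{c,hybrid}=s^2/12>s^2/18=U_{c,push}$. For $s\ge3m$, we have $U_{c,hybrid}=m(2s-3m)/4$. On $[3m,6m]$ this affine function exceeds the convex function $U_{c,push}=s^2/18$, because it does so at both endpoints. For $s\ge6m$ it is at least $9m^2/4$, whereas the smallest push payoff is $2m^2$. The largest push payoff is then $m(r-3m)$, and $m(r-3m)-U_{c,hybrid}=m(2r-11m)/4$.\qed

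\begin{thebibliography}{10}
\bibitem{gs} A. Ghosh and S. Sarkar, ``Pricing for profit in Internet of Things,'' arXiv:1504.02926, 2015. Also listed as ``Strategic interaction among different entities in Internet of Things.''
\bibitem{cournot} A. A. Cournot, {\em Recherches sur les principes math\'ematiques de la th\'eorie des richesses}. Paris: Hachette, 1838, ch.~IX.
\bibitem{sonnenschein} H. Sonnenschein, ``The dual of duopoly is complementary monopoly: or, two of Cournot's theories are one,'' {\em Journal of Political Economy}, vol.~76, no.~2, 1968.
\bibitem{sherali} H. D. Sherali, ``A multiple leader Stackelberg model and analysis,'' {\em Operations Research}, vol.~32, no.~2, 1984.
\bibitem{daughety} A. F. Daughety, ``Beneficial concentration,'' {\em American Economic Review}, vol.~80, no.~5, 1990.
\bibitem{selten} R. Selten, {\em Preispolitik der Mehrproduktenunternehmung in der statischen Theorie}. Berlin: Springer, 1970.
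\bibitem{contests} T. Hinnosaar, ``Optimal sequential contests,'' arXiv:1802.04669, 2018.
\bibitem{network} T. Hinnosaar, ``Price setting on a network,'' arXiv:1904.06757, 2019.
\bibitem{hobbs} B. F. Hobbs and J.-S. Pang, ``Nash-Cournot equilibria in electric power markets with piecewise linear demand functions and joint constraints,'' {\em Operations Research}, vol.~55, no.~1, 2007.
\bibitem{bbn} M. Babaioff, L. Blumrosen, and N. Nisan, ``Selling complementary goods: dynamics, efficiency and revenue,'' arXiv:1706.00219, 2017.
\end{thebibliography}
\end{document}
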